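# Slow Ornstein–Uhlenbeck conductance noise is not static: escape of probability and a $|v|^{-5/2}$ law for the membrane voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindner and Longtin (2006) examined a passive membrane driven by an excitatory and an inhibitory Ornstein–Uhlenbeck conductance. For long correlation times, fixed variances and no additive noise, they froze the conductances and obtained a "static-noise" voltage density with $|v|^{-2}$ tails. Here we ask whether the stationary density converges to this expression, and prove that it does not. We identify the true limit for every fixed ratio of the two correlation times. A positive fraction of the probability escapes to infinite voltage. For weak noise, this fraction is asymptotically $\sqrt3$ times the probability that the total conductance is negative. The density left behind decays as $|v|^{-5/2}$. For correlation times of order $T$, this law governs logarithmically binned voltages up to $T^{1/3}$, apart from a logarithmic factor. For equal correlation times we give the limit explicitly and prove that the escaped fraction is less than twice the probability of negative conductance, with 2 the best constant.

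## 1 Introduction

A neuron under intense synaptic bombardment is often modeled as an RC circuit with colored Gaussian conductances. No closed form is known for the stationary voltage density of this model, so proposed formulas are tested against limit cases. One of these is slow noise. The usual argument is that the voltage follows the instantaneous equilibrium of the circuit and is therefore a ratio of two Gaussian variables.

Lindner and Longtin (2006; hereafter L&L) computed the density of this ratio and stated that an exact solution must approach it at long correlation times. Rudolph and Destexhe (2006) likewise listed it as an exact limit. L&L also found that the mean voltage diverges at sufficiently long correlation times. This invites the question of whether the instability behind that divergence affects only the moments, or the limiting density as well.

Related work has concentrated on other regimes. Cocconi et al. (2024) studied a trap with Ornstein–Uhlenbeck stiffness and obtained moment conditions and fast-noise limits. Mohamad and Sapsis (2015) approximated the density of intermittently unstable systems by separating stable from unstable phases. Closest in mechanism is the ecological theory of Arnoulx de Pirey and Bunin (2024). There, the logarithm of a slowly driven population becomes a reflected process, and the population follows its equilibrium only at the reflecting boundary.

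We use the same idea. Our reflected process is the content of a fluid queue. For a single Ornstein–Uhlenbeck input this queue was analyzed by Knessl and Morrison (1991) and Simonian (1991), and the associated half-range problem by Marshall and Watson (1985). With two different synaptic time constants, the total conductance is not a Markov process and these solutions do not apply. We nevertheless obtain the tail exponent of the limiting density and the weak-noise asymptotics of the escaped probability for all ratios of the time constants. The main outside inputs are two formulas for the randomly accelerated particle, due to McKean (1963) and Burkhardt (2008).

Section 2 gives the model and the results. We derive the limit in section 3, its tails in section 4, and the escaped probability in section 5. Section 6 treats equal correlation times, with the help of the appendix, and section 7 discusses the consequences.

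## 2 Basic model

Let $y_e,y_i$ be independent, stationary, zero-mean Ornstein–Uhlenbeck processes (OUPs) with variances $\sigma_e^2,\sigma_i^2>0$ and correlation times $\tau_e,\tau_i>0$. Let $\beta>0$, and let $V_e\ne V_i$ be the shifted reversal potentials. The total conductance and the driving current, per unit capacitance, are
$$G=\beta+y_e+y_i,\qquad J=V_ey_e+V_iy_i .$$
As in the static theory of L&L, there is no additive noise. Multiplying both correlation times by $T$ gives the voltage equation
$$\dot v=-G(t/T)\,v+J(t/T).\tag{1}$$

The noise strength is measured by $b=\beta/\sqrt{\sigma_e^2+\sigma_i^2}$. By choosing the unit of time and absorbing a constant into $T$, we may assume
$$\sigma_e^2+\sigma_i^2=1,\qquad \sigma_e^2/\tau_e+\sigma_i^2/\tau_i=1,\qquad \beta=b .$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, so that $\mathbb P(G<0)=\Phi(-b)$. The notation $\mathbb E[X;A]$ means $\mathbb E[X1_A]$, and the constant $C$ may change from line to line.

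The pair $(G,J)$ determines $y=(y_e,y_i)$ and has a nondegenerate Gaussian density $f(g,j)$. The static-noise density of L&L is the density of $J/G$,
$$\rho_{\rm static}(v)=\int_{-\infty}^{\infty}|g|\,f(g,gv)\,dg .\tag{2}$$
On the other hand, solving eq. (1) and using the reversibility of the OUPs shows that the stationary voltage is distributed as
$$v_T=T\int_0^\infty J(t)\,e^{-TS(t)}\,dt,\qquad S(t)=\int_0^tG(u)\,du .\tag{3}$$
Here $t$ measures slow time into the past. We put
$$W=-\min_{t\ge0}S(t),\qquad p=\mathbb P(W>0),\qquad h(g,j)=\mathbb P\big(W=0\mid G(0)=g,\ J(0)=j\big).$$

We will prove four statements. The first three allow arbitrary $\tau_e/\tau_i$.

**(I)** *The voltage $v_T$ has a density $\rho_T$. As $T\to\infty$, it converges in $L^1$ on every bounded interval to*
$$\rho_{\rm slow}(v)=\int_0^\infty g\,f(g,gv)\,h(g,gv)\,dg .\tag{4}$$
*This function lies strictly below $\rho_{\rm static}$ and has mass $1-p$. On the event $W>0$ we have $T^{-1}\ln|v_T|\to W$ almost surely.*

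**(II)** *There are constants $0<A_\pm<\infty$ such that*
$$\rho_{\rm slow}(v)\sim A_\pm|v|^{-5/2}\qquad(v\to\pm\infty).\tag{5}$$
*If $\lambda>1$ is fixed and $x,T\to\infty$ with $x=o\big(T^{1/3}(\ln T)^{-6}\big)$, then*
$$\mathbb P(x<\pm v_T\le\lambda x)\sim\tfrac23A_\pm(1-\lambda^{-3/2})\,x^{-3/2}.\tag{6}$$

**(III)** *The escaped probability satisfies $\Phi(-b)\le p\le e\,\Phi(-b)$. At fixed $\sigma_e/\sigma_i$ and $\tau_e/\tau_i$,*
$$\lim_{b\to\infty}\frac{p}{\Phi(-b)}=\sqrt3 .\tag{7}$$

**(IV)** *If $\tau_e=\tau_i$, then $p<2\Phi(-b)$, and no smaller constant works for all $b$. In this case $h$ and $A_\pm$ are given by eqs. (21) and (22).*

## 3 The slow-noise limit

Almost surely $S(t)/t\to b$, and $G$ and $J$ grow at most linearly. Hence the integral (3) converges and $S$ attains its minimum. The minimizer $t^*$ is almost surely unique, because $S$ is a continuous Gaussian process whose increments all have positive variance (Kim and Pollard, 1990, Lemma 2.6). In particular, $W=0$ exactly when $t^*=0$.

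Let $X_T=T\int_0^\infty e^{-TS}dt$. By Laplace's method, the probability measure $Te^{-TS}dt/X_T$ concentrates at $t^*$. We average $J$ and $G$ over this measure and use $T\int_0^\infty Ge^{-TS}dt=1$ to find
$$v_T/X_T\to J(t^*),\qquad 1/X_T\to G(t^*),\qquad T^{-1}\ln X_T\to W .$$

If $W=0$, then $G(0)>0$ almost surely and $v_T\to J(0)/G(0)$.

If $W>0$, then $G(t^*)=0$. The law of $(G,J)$ is locally equivalent to that of a nondegenerate planar Brownian motion, so the path almost surely avoids $(0,0)$. Thus $J(t^*)\ne0$. The voltage diverges with the sign of $J(t^*)$, and $T^{-1}\ln|v_T|\to W$.

To pass to densities, write $J=\hat J+\xi$, where $\hat J$ is the conditional mean of $J$ given the whole two-sided path of $G$. The residual $\xi$ is Gaussian and independent of $G$. If $\mathcal S_e,\mathcal S_i$ are the power spectra of $y_e,y_i$, then $\xi$ has the spectrum
$$\frac{(V_e-V_i)^2}{1/\mathcal S_e+1/\mathcal S_i}.$$
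This is a Lorentzian, so $\xi$ is a nondegenerate OUP. Given $G$, the voltage is therefore Gaussian with variance
$$T^2\int_0^\infty\!\!\int_0^\infty\mathbb E[\xi(t)\xi(u)]\,e^{-TS(t)-TS(u)}\,dt\,du>0 .\tag{8}$$

On $W=0$, these conditional Gaussians converge to the nondegenerate Gaussian $J(0)/G(0)$, so their densities converge in $L^1$. On $W>0$, their mass in any bounded interval tends to zero. Averaging over $G$ proves convergence to eq. (4), which is the density of $J(0)/G(0)$ on the event $W=0$. Comparison with eq. (2) completes the proof of (I).

*In the limit, the voltage follows its equilibrium only if the conductance, integrated backward from the present, is never negative.* A positive conductance at the present moment does not suffice, because the voltage may still be returning from an exponentially large excursion.

## 4 Tails of the probability density

### 4.1 The limiting density

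The tails of eq. (4) are determined by $h$ at small $g$. We will show that
$$h(g,j)\le C\sqrt g\,f(g,j)^{-1/2}\quad(g>0),\qquad K(j):=\lim_{g\downarrow0}\frac{h(g,j)}{\sqrt g}\in(0,\infty).\tag{9}$$

**The upper bound.** Start the noise from $(g,j)$ with $g>0$, and let $\tilde{\mathbb P}$ be the law obtained by removing the restoring forces of both OUPs. Under $\tilde{\mathbb P}$, the process $G$ is a Brownian motion with variance $2t$. For a suitable constant $\kappa$, the process $J-\kappa G$ is an independent nondegenerate Brownian motion. By Girsanov's theorem and Itô's formula, the original law on $[0,t]$ has density
$$L_t=\exp\sum_{k=e,i}\left[\frac{y_k(0)^2-y_k(t)^2}{4\sigma_k^2}+\frac{t}{2\tau_k}-\int_0^t\frac{y_k(u)^2\,du}{4\sigma_k^2\tau_k}\right]\le Cf(g,j)^{-1/2}\qquad(t\le1)\tag{10}$$
with respect to $\tilde{\mathbb P}$.

Let $\zeta=\inf\{t>0:S(t)<0\}$. McKean (1963; see Burkhardt, 2016, eq. (20)) showed that under $\tilde{\mathbb P}$ the pair $(\zeta,-G(\zeta))$ has the probability density
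$$m_g(u,c)=\frac{\sqrt3\,c}{2\pi u^2}\,e^{-(g^2-gc+c^2)/u}\,\operatorname{erf}\sqrt{3gc/u},\qquad u,c>0 .\tag{11}$$
Thus $m_g/\sqrt g$ has a positive pointwise limit as $g\downarrow0$, and
$$m_g(u,c)/\sqrt g\le C\,c^{3/2}u^{-5/2}e^{-3c^2/(4u)} .\tag{12}$$
Put $R_t=\max_{u\le t}|y(u)-y(0)|$. Integrating eq. (12), and then applying Doob's inequality at the time $\min(t,\zeta)$, gives
$$\tilde{\mathbb P}(\zeta>t)\le C\sqrt g\,t^{-1/4},\qquad \tilde{\mathbb E}[R_t^2;\zeta>t]\le C\,\tilde{\mathbb E}\min(t,\zeta)\le C\sqrt g\,t^{3/4}.\tag{13}$$

With $U(x,g,j)=\mathbb P(W\le x\mid G(0)=g,J(0)=j)$, the Markov property reads
$$h(g,j)=\tilde{\mathbb E}\big[L_t\,U(S(t),G(t),J(t));\ \zeta>t\big].\tag{14}$$
Taking $t=1$ and using eqs. (10) and (13) proves the bound in eq. (9).

**Existence of the limit.** Fix $j$ and let $g,t\le1$. Constants may now depend on $j$. Let $h_t$ be the right-hand side of eq. (14) with $L_t$ replaced by 1. Eq. (10) implies $|L_t-1|\le C(t+R_t)$. By eq. (13) and the Cauchy–Schwarz inequality,
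$$|h-h_t|\le C\sqrt g\,t^{1/4}.$$
It therefore suffices to show that $h_t/\sqrt g$ converges for each fixed $t$.

In $h_t$, we first average over the independent Gaussian variable $J(t)-\kappa G(t)$. Replacing its mean $j-\kappa g$ by $j$ changes its law by $O(g)$ in total variation. Hence
$$h_t=\tilde{\mathbb E}[\Theta(S(t),G(t));\zeta>t]+O(g)$$
for a bounded function $\Theta$ that does not depend on $g$.

For $u\le t$, let $F(u,c)$ be the mean of $\Theta(S(t-u),G(t-u))$ under $\tilde{\mathbb P}$ when $G(0)=c$. For $u>t$, set $F=0$. The strong Markov property at $\zeta$ gives
$$h_t=F(0,g)-F(0,0)+\iint\big[F(0,0)-F(u,-c)\big]\,m_g(u,c)\,du\,dc+O(g).$$
The function $F$ is bounded. It is also smooth near $(0,0)$, being the integral of $\Theta$ against a nondegenerate Gaussian kernel. The first difference is therefore $O(g)$, and the bracket is $O(\min(1,u+c))$.

Multiplying the latter bound by eq. (12) and integrating over $c$ leaves $O(u^{-5/4}\min(1,\sqrt u))$, which is integrable in $u$. By dominated convergence, $h_t/\sqrt g$ has a limit.

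**Positivity of the limit.** The initial values enter $S(t)$ only through the term
$$\sum_k y_k(0)\tau_k(1-e^{-t/\tau_k}).$$
The rest of $S(t)$, divided by $\min(t,1)$, is almost surely bounded below. So $h$ is nondecreasing in both initial values and exceeds $1/2$ when both are large. From any state with $g>0$, that region is reached with positive probability while $G$ stays positive. Hence $h>0$ for $g>0$. By monotonicity, $h$ is bounded away from zero on compact subsets of this half-plane.

Optional stopping, eq. (11) and Fatou's lemma give, for small $g$ and some $c_0>0$,
$$\tilde{\mathbb E}[G(1);\zeta>1]=g+\tilde{\mathbb E}[\,|G(\zeta)|;\zeta\le1]\ge c_0\sqrt g .$$
By eq. (13), paths with $G(1)<\varepsilon$ or $R_1>1/\varepsilon$ contribute at most $C\varepsilon\sqrt g$ to the left-hand side. For a small fixed $\varepsilon$, the event
$$\{\zeta>1,\ G(1)\ge\varepsilon,\ R_1\le1/\varepsilon\}$$
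thus has probability at least a positive multiple of $\sqrt g$. On this event, both $L_1$ and $U\ge h$ are bounded away from zero. Eq. (14) now gives $K(j)>0$, which completes the proof of eq. (9).

**The tail.** For $v>0$, the substitution $j=gv$ in eq. (4) yields
$$v^{5/2}\rho_{\rm slow}(\pm v)=\int_0^\infty j^{3/2}f(j/v,\pm j)\,\frac{h(j/v,\pm j)}{\sqrt{j/v}}\,dj .$$
By eq. (9), the integrand is at most $Cj^{3/2}\max_g f(g,\pm j)^{1/2}$, which is integrable. This proves eq. (5), with
$$A_\pm=\int_0^\infty j^{3/2}f(0,\pm j)\,K(\pm j)\,dj .\tag{15}$$

### 4.2 Large but finite correlation times

We first extend the bound in eq. (9) to
$$U(r^3,g,j)\le C\sqrt r\,f(g,j)^{-1/2}\qquad(|g|\le r).\tag{16}$$
Under $\tilde{\mathbb P}$ with $G(0)=r$, the event $\{\zeta>r^2,\ S(r^2)\ge r^3,\ G(r^2)\ge r\}$ has a positive probability, which by scaling does not depend on $r$. The Markov property and monotonicity in the initial data then give
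$$\tilde{\mathbb P}(S\ge-r^3\text{ on }[0,1])\le C\,\tilde{\mathbb P}(\zeta>1)\le C\sqrt r .$$
Lowering $G(0)$ only decreases the left-hand side, so eq. (16) follows from eq. (10).

Now set
$$\ell=(\ln T)^2,\qquad r=\ell T^{-1/3},\qquad \Delta=T^{-2/3},\qquad \delta=r\Delta/2=\ell/(2T).$$
Call a probability negligible if it decays faster than every power of $1/T$. Gaussian tail bounds for suprema and a union bound show that, outside an event of negligible probability:

- $S(t)\ge bt/2$ for $t\ge\ell$;
- $|G(t)|+|J(t)|\le\ell+t$ for $t\ge0$;
- $G$ and $J$ vary by at most $r/\ln T$ on each subinterval of $[0,\ell]$ of length $\Delta$.

We assume these properties, put $N=\min_{t\ge\Delta}S(t)$, and distinguish three cases.

**Case 1: $G(0)\ge r$ and $N\ge\delta$.** Here $W=0$. Since $e^{-T\delta}=e^{-\ell/2}$, the times $t>\Delta$ contribute $o(1)$ to eq. (3). The rest is the integral of $J/G$ against the weight $TGe^{-TS}$, whose mass on $[0,\Delta]$ is $1-o(1)$. Hence, with uniform errors,
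$$v_T=(1+o(1))\,J(0)/G(0)+o(1).$$

**Case 2: $N\le-\delta$.** Here $W>0$. Since $|G|\le2\ell$ on $[0,\ell]$, we have $S\le-\delta/2$ on an interval of length $1/(8T)$. For every path $G$ with such an interval, the variance (8) is at least $e^{\ell/2}/C$. The probability of being in this case with $|v_T|\le T$ is therefore negligible.

**Case 3: all remaining paths.** We claim that some grid time $t_n=n\Delta\le\ell$ satisfies
$$|G(t_n)|\le r,\qquad \min_{u\ge t_n}S(u)\ge S(t_n)-r^3,\qquad |S(t_n)|\le r^3 .\tag{17}$$
If $G(0)<r$, then also $G(0)>-r$, since otherwise $S(\Delta)\le-\delta$. In that situation $n=0$ works.

If $G(0)\ge r$, then $|N|<\delta\le S(\Delta)$. The minimum $N$ is thus attained at a zero of $G$ in $(\Delta,\ell)$, and the last grid time not exceeding this zero works.

By eq. (16), the first two conditions in eq. (17) have probability at most $Cr^{3/2}$. Given $y(t_n)$, the variable $S(t_n)$ is independent of the later path and is Gaussian with variance at least $\min(t_n,1)^3/C$. So case 3 has probability at most
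$$Cr^{3/2}\Big[1+\sum_{1\le n\le\ell/\Delta}\frac{r^3}{\min(n\Delta,1)^{3/2}}\Big]\le Cr^{3/2}\ell^3=CT^{-1/2}(\ln T)^9 .$$
This is $o(x^{-3/2})$ in the range stated in (II).

Up to an error $o(x^{-3/2})$, the probability in eq. (6) therefore lies between two integrals of $\rho_{\rm slow}(\pm v)$ with endpoints $x(1+o(1))$ and $\lambda x(1+o(1))$. Eq. (6) now follows from eq. (5).

## 5 The escaped probability

We start from the balance relation
$$\mathbb E[G(0);W>0]=0,\tag{18}$$
which is conservation of flow for the fluid queue. To verify it, let $W_t=S(t)-\min_{u\ge t}S(u)$. The process $\min(W_t,n)$ is stationary, bounded and locally Lipschitz. Its derivative is $G(t)1_{0<W_t<n}$ almost everywhere and must have mean zero. Letting $n\to\infty$ gives eq. (18).

**The bounds.** Since $G(0)<0$ implies $W>0$, we have $p\ge\Phi(-b)$. For the upper bound we use the Hardy–Littlewood rearrangement argument. Choose $g_0>0$ with $\mathbb E[G;G<g_0]=0$. Then
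$$-g_0\,p=\mathbb E[G(0)-g_0;W>0]\ge\mathbb E[G-g_0;G<g_0]=-g_0\,\mathbb P(G<g_0).$$
The law of $G$ given $G<g_0$ is log-concave with mean zero. Such a law has mass at least $1/e$ on each side of its mean (Grünbaum's inequality; Lovász and Vempala, 2007). Hence $p\le\mathbb P(G<g_0)\le e\,\Phi(-b)$.

**The weak-noise limit.** For $x>0$ define
$$w_b(x)=e^{x-x^2/(2b^2)}\,\mathbb P\big(W>0\mid G(0)=x/b\big).$$
The definition of $p$ and eq. (18) become
$$p=\Phi(-b)+\frac{\varphi(b)}{b}\int_0^\infty w_b\,dx,\qquad \int_0^\infty x\,w_b\,dx=\int_0^\infty xe^{-x-x^2/(2b^2)}dx\to1 .\tag{19}$$

The covariance of $G$ is $\chi(t)=\sum_k\sigma_k^2e^{-|t|/\tau_k}=1-|t|+O(t^2)$. Given $G(0)=x/b$, the Gaussian process $bG(t/b^2)$ has mean
$$b^2[1-\chi(t/b^2)]+x\chi(t/b^2)\to x+t .$$
Its covariance tends to $2\min(t,u)$, and its increments have variance at most $2|t-u|$. It therefore converges in law, in the locally uniform topology, to $x+t+\sqrt2B_t$ with $B$ a standard Brownian motion.

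The integral of this limit process becomes negative with probability $\operatorname{erfc}\sqrt{3x/2}$ (Burkhardt, 2008, eq. (28)). The paths whose integral becomes negative form an open set, so
$$\liminf_{b\to\infty}w_b(x)\ge w(x):=e^x\operatorname{erfc}\sqrt{3x/2}.$$

This local argument gives only a lower bound, since it ignores negative conductances in the remote past. The balance relation supplies the matching upper bound. Integration by parts gives
$$\int_0^\infty e^{\theta x}\operatorname{erfc}\sqrt{3x/2}\,dx=\frac{(1-2\theta/3)^{-1/2}-1}{\theta},\qquad 0<\theta<3/2 .$$
The value and the derivative at $\theta=1$ are
$$\int_0^\infty w\,dx=\sqrt3-1,\qquad\int_0^\infty x\,w\,dx=1 .$$
The second integral equals the limit in eq. (19). By dominated convergence,
$$\int_0^\infty x|w_b-w|\,dx=2\int_0^\infty x\,(w-w_b)_+\,dx+o(1)\to0 .$$
Near $x=0$ both functions are bounded by $e^x$, so also $\int w_b\,dx\to\sqrt3-1$. Together with $\Phi(-b)\sim\varphi(b)/b$, this proves eq. (7) and completes (III).

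## 6 Equal correlation times

Let $\tau_e=\tau_i=1$. Then $dG=(b-G)\,dt+\sqrt2\,dB$ and $J=\bar V(G-b)+\xi$. Here $\bar V=\sigma_e^2V_e+\sigma_i^2V_i$, and the independent OUP $\xi$ has standard deviation $\eta=\sigma_e\sigma_i|V_e-V_i|$. The functions $h$ and $K$ no longer depend on $j$.

### 6.1 Explicit form of the limit

On the event $W>0$ we have $J(t^*)=-b\bar V+\xi(t^*)$, and $t^*$ depends only on $G$. The probabilities that escape to $\pm\infty$ are therefore $p\,\Phi(\mp b\bar V/\eta)$.

Put $q_n=\sqrt{n+b^2/4}$, $s_n=q_n+b/2$ and
$$\Pi(k)=\lim_{m\to\infty}\frac{m^{\nu/2}e^{-2k\sqrt m}}{\sqrt{m!}}\prod_{n=0}^m(k+q_n),\qquad \nu=k^2-b^2/4 .\tag{20}$$
With $He_n$ the probabilists' Hermite polynomials, we have for $g>0$
$$h(g)=1-\Pi(q_0)\sum_{n=0}^\infty\frac{\Pi(q_n)\,e^{-n}}{2q_ns_n\,n!}\,e^{-s_ng}\,He_n(g+2q_n).\tag{21}$$
This is a form of the classical half-range solution (Marshall and Watson, 1985; Knessl and Morrison, 1991). Inserted into eq. (4), it gives the limiting voltage density as a single integral.

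In the appendix we derive eq. (21) in our normalization and evaluate $K$. With $Z$ a standard normal variable, eq. (15) then becomes
$$A_\pm=K\varphi(b)\,\mathbb E\big[(\eta Z\mp b\bar V)_+^{3/2}\big],\qquad K=2\sqrt3\,(2\pi)^{-1/4}e^{b^2/4}\,\Pi(b/2).\tag{22}$$
The two tails thus have different amplitudes unless $\bar V=0$, whereas the two tail amplitudes of $\rho_{\rm static}$ always coincide.

### 6.2 A sharp bound on the escaped probability

Let $\mathbb P_b$ denote the stationary law of $G$ with mean $b$. By Girsanov's theorem, including the initial distribution, the density of $\mathbb P_{\pm b}$ with respect to $\mathbb P_0$ on $[0,t]$ is
$$\exp\Big[\pm\frac b2\big(G(0)+G(t)+S(t)\big)-\frac{b^2}{4}(t+2)\Big].$$
On the event $\mathcal A=\{G(0)>0,\ \zeta<\infty\}$, put $a=G(0)$ and $c=-G(\zeta)$. We have $\mathbb P_b(\mathcal A)=p-\Phi(-b)$. We also have $\mathbb P_{-b}(\mathcal A)=\Phi(-b)$, since $S\to-\infty$ under $\mathbb P_{-b}$.

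Evaluating the two densities at time $\zeta$, where $S=0$, gives
$$2\Phi(-b)-p=\int\frac2a\,\sinh\frac{b(c-a)}2\;e^{-b^2(\zeta+2)/4}\,d\mu .\tag{23}$$
The measure $\mu$ is defined by $\int\Psi\,d\mu=\mathbb E_0[a\,\Psi(a,c,\zeta);\mathcal A]$. The integral converges absolutely, because each of its two exponential terms integrates to a probability.

We claim that $\mu$ is symmetric in $a$ and $c$. Let $\Psi$ be bounded and vanish for large $\zeta$. For each level $x$, sum $\Psi$ over the excursions of $S$ above $x$ that are contained in $[0,t_0]$. The arguments of $\Psi$ are the initial speed, the final speed and the duration of the excursion. Then integrate over $x$.

The substitution $dx=G(t)\,dt$ at the starting points, together with stationarity, shows that the result has mean $t_0\int\Psi\,d\mu+O(1)$. Under $\mathbb P_0$, the reversed path $S(t_0-t)-S(t_0)$ has the same law as $S$. Reversal exchanges the two speeds of every excursion and preserves its duration. Letting $t_0\to\infty$ proves the claim.

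Symmetrizing eq. (23) now yields
$$2\Phi(-b)-p=\int\Big(\frac1a-\frac1c\Big)\sinh\frac{b(c-a)}2\;e^{-b^2(\zeta+2)/4}\,d\mu .$$
The integrand is positive unless $a=c$, which is a null event by eqs. (10) and (11). Hence $p<2\Phi(-b)$.

Finally, eq. (18) gives $\mathbb E[G(0);W=0]=b$. Therefore
$$1-p\le\mathbb P(0\le G<\sqrt b)+\sqrt b\to0\qquad(b\to0),$$
and $p/\Phi(-b)\to2$. This proves that the constant in (IV) is optimal.

## 7 Conclusions

Freezing the conductances does not give the slow-noise limit of the Gaussian model. The static formula counts the unstable equilibria at $G<0$, and it also counts stable equilibria to which the voltage has not yet returned. For weak noise, the second error is asymptotically $\sqrt3-1$ times the first. The unreached equilibria also suppress the small positive conductances, which changes the tail exponent from $2$ to $5/2$.

The escaped probability is modest for the parameters of L&L, which is consistent with the agreement they observed in the bulk of the density. For the values in the caption of their Fig. 4a we have $b\approx1.83$, so $p$ lies between 3% and 7%. For the standard parameters of Rudolph and Destexhe we have $b\approx2.93$, so $p$ is below 0.5%.

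The conclusion of L&L that the extended expression of Rudolph and Destexhe is not exact remains valid. Its effective noise intensities tend to $\sigma_{e,i}^2/\beta$, so it converges to a normalized density and misses the escape as well. Like the divergence of the mean, the escape is a property of the Gaussian approximation, which allows negative conductances.

We have not settled whether the bound $2\Phi(-b)$ extends to unequal correlation times, or whether $\sqrt3\,\Phi(-b)$ is a lower bound at every noise strength. The shape of the density at and beyond $|v|\sim T^{1/3}$ is also not determined here.

## Appendix A: The half-range problem for equal correlation times

We sample $S$ at the zeros of $G$, an idea used for integrated random walks by Sinai (1992). We then factorize the resulting Lévy exponent as in Kuznetsov, Kyprianou and Pardo (2012). The properties of the parabolic cylinder functions $D_\nu$ are taken from Abramowitz and Stegun (1970, ch. 19).

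**The Lévy exponent.** Put $k=b/2-s$, so that $\nu=s(s-b)$. The functions
$$\phi_s^\pm(g)=e^{(g-b)^2/4}D_\nu\big(\pm(g+2s-b)\big)$$
solve $\phi''+(b-g)\phi'=sg\phi$. Let $I$ be the value of $S$ at the first zero of $G$, for $G(0)=g>0$. For $s>0$ the function $\phi_s^+$ is bounded on $g\ge0$, and optional stopping gives
$$\mathbb E\,e^{-sI}=\phi_s^+(g)/\phi_s^+(0).\tag{24}$$

Now start from $G(0)=0$. Evaluated at the inverse local time of $G$ at zero, $S$ is a Lévy process $Y$ that drifts to $+\infty$. Since $S$ is monotone between zeros of $G$, we have $W=-\inf Y$. We denote this variable by $W'$.

For imaginary $s$, the functions $\phi_s^\pm$ are bounded on $\pm g\ge0$. The Itô–Tanaka formula gives $\mathbb Ee^{-sY_u}=e^{-u\psi(s)}$ where, for a suitable normalization of local time,
$$\psi(s)=\frac{(\phi_s^-)'(0)}{\phi_s^-(0)}-\frac{(\phi_s^+)'(0)}{\phi_s^+(0)}=\frac{\sqrt{2\pi}}{\Gamma(-\nu)D_\nu(2k)D_\nu(-2k)} .$$
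The second equality is the Wronskian identity for $D_\nu$.

Expanding $\ln(1+k/q_n)$ to second order shows that eq. (20) defines an entire function of finite order. Euler's product for $\Gamma$ gives $\Pi(k)\Pi(-k)=1/\Gamma(-\nu)$. Thus
$$\psi(s)=\frac{\sqrt{2\pi}}{H(k)H(-k)},\qquad H(k)=\frac{D_\nu(2k)}{\Pi(k)} .\tag{25}$$

**The function $H$.** Let $k\to+\infty$. We apply the trapezoidal rule to the concave function $n\mapsto\ln(k+q_n)$, with total error $O(1/k)$, and use the turning-point expansion of $D_\nu$. This gives
$$\Pi(k)\sim(2\pi)^{-1/4}k^{\nu+1/2}e^{-k^2/2},\qquad D_\nu(2k+xk^{-1/3})\sim\sqrt{2\pi}\,k^{\nu+1/3}e^{-k^2/2}\operatorname{Ai}(x),\tag{26}$$
locally uniformly in $x\ge0$. Hence $H(k)\sim(2\pi)^{3/4}\operatorname{Ai}(0)\,k^{-1/6}$.

The numerator $D_\nu(2k)$ is entire of finite order in $k$. It vanishes at $k=-z$ exactly when $z$ is a Dirichlet eigenvalue of
$$-u''+\big(g^2/4+b^2/4-1/2\big)u=z\,g\,u,\qquad g>0 .$$
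These zeros are simple, with $0<z_0<z_1<\cdots$. At $z=q_n$, the decaying solution $D_n(g-2q_n)$ has exactly $n$ zeros, all positive, because the zeros of $He_n$ lie in $|x|<2\sqrt n$. Sturm's oscillation theorem gives $q_n<z_n<q_{n+1}$.

By Hadamard's theorem,
$$H(k)=e^{Q(k)}\prod_{n\ge0}\frac{1+k/z_n}{1+k/q_n}$$
for a real polynomial $Q$. For $k>0$ the product lies between $(1+k/q_0)^{-1}$ and 1, so the asymptotics of $H$ force $Q$ to be constant.

An interlaced product of this kind is a constant plus a sum of simple fractions with positive residues. The constant vanishes because $H(k)\to0$. Computing the residues from $\Pi(k)\Pi(-k)=1/\Gamma(-\nu)$, we obtain
$$H(k)=\sum_{n\ge0}\frac{\alpha_n}{k+q_n},\qquad \alpha_n=\frac{\Pi(q_n)D_n(2q_n)}{2q_n\,n!}.\tag{27}$$

**The law of $W'$.** Let $M(s)=\mathbb Ee^{sW'}$. The Wiener–Hopf factorization (Bertoin, 1996, ch. VI) states that $\psi M=\psi_+$ on the imaginary axis, where $\psi_+$ is the Laplace exponent of an unkilled subordinator. By eq. (25),
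$$\frac{M(s)}{H(b/2-s)}=\frac{\psi_+(s)\,H(s-b/2)}{\sqrt{2\pi}} .$$
The two sides are analytic in the left and right half-planes, respectively. They join to an entire function, the singularity at zero being removable because $\psi_+(0)=0$.

For $\operatorname{Re}s\le0$, all terms in eq. (27) lie in one quadrant, so $|H(b/2-s)|\ge\alpha_0/|s_0-s|$. For $\operatorname{Re}s\ge0$ and $|s|\ge1$, the function $H(s-b/2)$ is bounded and $\psi_+(s)=O(|s|)$. The entire function is therefore affine. It is $O(|s|^{1/6})$ on the negative axis, hence constant.

It follows that $M(s)=H(b/2-s)/H(q_0)$, with $H(q_0)=e^{-b^2/4}/\Pi(q_0)$. By eq. (27),
$$\mathbb P(W'>x)=\frac1{H(q_0)}\sum_{n\ge0}\frac{\alpha_n}{s_n}e^{-s_nx}.$$
The strong Markov property gives $h(g)=\mathbb P(W'\le I)$, with $W'$ and $I$ independent. Inserting eq. (24) at $s=s_n$ proves eq. (21).

**The constant $K$.** Karamata's Tauberian theorem gives
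$$\mathbb P(W'\le x)\sim\frac{(2\pi)^{3/4}\operatorname{Ai}(0)}{H(q_0)\Gamma(7/6)}\,x^{1/6}\qquad(x\downarrow0).$$
By eqs. (24) and (26), $\mathbb Ee^{-\theta I/g^3}\to\operatorname{Ai}(\theta^{1/3})/\operatorname{Ai}(0)$ as $g\downarrow0$. So $I/g^3$ converges in law to $1/(9\gamma)$, where $\gamma$ is gamma distributed with shape $1/3$.

The event $I>x$ requires that $G$ either stay positive for a time $x^{2/3}$, or reach $x^{1/3}$ within that time and before its first zero. Eq. (10) therefore gives $\mathbb P(I>x)\le Cgx^{-1/3}$ for $g,x\le1$. This makes $\min(I,1)^{1/6}/\sqrt g$ uniformly integrable, and so
$$K=\frac{(2\pi)^{3/4}\operatorname{Ai}(0)}{H(q_0)\Gamma(7/6)}\cdot\frac{9^{-1/6}\,\Gamma(1/6)}{\Gamma(1/3)} .$$
With $\operatorname{Ai}(0)=3^{-2/3}/\Gamma(2/3)$ and $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$, this is the value in eq. (22).
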